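# The Noise Edge of Gaussian Block Hankel Matrices and Its Role in Seismic Rank Reduction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Rank-reduction filters arrange data with $d$ spatial axes into a block Hankel matrix, but often treat its singular values by rules derived for independent noise entries. We determine when such rules are valid for square block Hankel matrices built from $N\to\infty$ traces, white complex Gaussian noise, and signals of fixed rank $R$. The answer depends on $\theta^2=\kappa\log N$, where $\kappa$ is a product of $d$ convolution constants. Uniformly in $d$ and the window sizes, the largest normalized noise singular value is asymptotic to $2$ if $\theta\le1$ and to $\theta+1/\theta$ otherwise. The Gavish–Donoho median rule acts as it does for independent noise if $\lim\theta^2<3$, and returns rank $N^{1-3/\theta^2+o(1)}$ if $\lim\theta^2>3$. For bounded $\theta$, which forces $d\to\infty$, we find the Frobenius error after Hankel averaging for signals above the noise edge. It vanishes if the singular values are suitably enlarged. For resolved events, each step of the Hankel low-rank (HLR) iteration of Wang *et al.* reduces it. If $\theta\to0$, global HLR minimizers with penalty $\lambda$ have squared error at most $32R/\lambda+o(1)$, even below the edge, where truncation recovers nothing.**

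***Index Terms*— Hankel matrix, low rank (LR), phase transition, random matrix, rank selection, seismic noise attenuation.**

## I. Introduction

Random noise in seismic records is commonly suppressed by rank reduction [1]–[4]. A frequency slice containing $R$ linear events generates a block Hankel matrix of rank at most $R$. One truncates the singular value decomposition (SVD) of the noisy matrix and averages the result back to Hankel form. Wang *et al.* [1] proposed an HLR approximation that enforces both structures together. They selected the rank by the rule of Gavish and Donoho [5], and left open how to account for the Hankel structure of the noise.

One line of research treats independent noise entries. There the noise edge, the signal outliers, and the optimal threshold and shrinker are known [5]–[7]. These formulas have been applied to Hankel data [1], [8].

Another line treats structured noise. With one axis, the limiting spectrum is unbounded [9]. Sen and Virág [10] found the sharp $\sqrt{\log N}$ growth of the normalized norm for symmetric Toeplitz matrices, and Onatski [11] treated rectangular ones. Both allow non-Gaussian entries. Loubaton [12] excluded outliers in a different model, which stacks Hankel matrices of many independent series. The general theory of [13], [14] gives sharp edges when the covariance matrix of the entries has small norm. For our matrices that norm equals $1$ for every $d$, so the theory does not apply directly.

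We show that independent-entry behavior and Sen–Virág behavior are the two ends of a single law.

Our first contribution is this law, for any number of axes, together with the number of noise outliers. It yields the exact range of validity of the rank rule in [1] and a corrected rule. The transition resembles that of critical Erdős–Rényi graphs [15].

Our second contribution quantifies the benefit of the Hankel structure when the number of axes grows. We obtain exact errors for Hankel averaging and for the HLR iteration. We also show that global HLR minimizers recover events that the leading singular vectors miss.

Section II fixes the model and Section III states the results. Section IV gives examples, and Section V concludes. The theorems are proved in the appendices.

## II. Preliminaries

Suppose axis $i\in\{1,\dots,d\}$ has $2m_i-1$ traces, where $m_i\ge2$. Put $N=\prod(2m_i-1)$ and $n=\prod m_i$. For an array $q$ on $\prod\{0,\dots,2m_i-2\}$, define the $n\times n$ matrix
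$$\mathcal H(q)_{ab}=q_{a+b},\qquad a,b\in\textstyle\prod_i\{0,\dots,m_i-1\}.$$
We call such matrices Hankel. Let $\mathcal P$ be the orthogonal projection onto them, and let $\mathcal P^\perp=I-\mathcal P$. After division by $\sqrt n$ times the noise level, the data matrix is
$$D=S+X,\qquad X=n^{-1/2}\mathcal H(\xi).\tag{1}$$
The $\xi_t$ are independent circular complex Gaussians with $\mathbb E|\xi_t|^2=1$. The matrix $S$ is deterministic and has rank at most $R$.

Singular values are written $s_1\ge s_2\ge\cdots$, and $\hat u_j,\hat v_j$ are the singular vectors of $D$. Limits are taken as $N\to\infty$ with $R$ fixed, while $d$ and the $m_i$ may vary freely. Random quantities converge in probability, and "whp" means with probability tending to one.

### A. Rank-Reduction Methods

Let $[\cdot]_R$ denote SVD truncation. The LR method returns $\mathcal PL_0$, where $L_0=[D]_R$. The HLR problem of [1] is
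$$\min\ \|D-H\|_F^2+\lambda\|H-L\|_F^2\quad\text{s.t. } H\text{ Hankel},\ \operatorname{rank}L\le R.\tag{2}$$
The value $\lambda=\infty$ stands for the constraint $H=L$. For $0<\lambda<\infty$ and $\tau=1/(1+\lambda)$, the iteration of [1] is
$$H_{k+1}=\tau D+(1-\tau)\mathcal PL_k,\qquad L_{k+1}=[H_{k+1}]_R.\tag{3}$$
The rank rule is
$$\hat R=\#\{j:s_j(D)\ge c\,s_{\rm med}(D)\},\qquad c=4/(\sqrt3\,\mu).\tag{4}$$
Here $\mu$ is the median of the quarter-circle law on $[0,2]$. The formula used in [1] approximates $c$ by $2.86$.

### B. The Governing Parameter

Let $K(m)=\max\|f*g\|^2$ over unit vectors $f,g\in\mathbb C^m$. Lemma 1 shows that $2/3\le K(m)/m\le0.88$. Define
$$\kappa=\prod_{i=1}^d\frac{K(m_i)}{m_i},\qquad \theta=\sqrt{\kappa\log N},\qquad \psi(x)=\begin{cases}2,&x\le1,\\ x+1/x,&x>1.\end{cases}$$
Thus $\theta\to\infty$ for fixed $d$, and bounded $\theta$ forces $d\to\infty$.

## III. Rank Selection and Denoising in Hankel Noise

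### A. The Noise Edge

*Theorem 1 (Spectrum of the data matrix):* In model (1), the following hold.

1) For each fixed $j$,
$$\frac{s_j(D)}{\psi(\max\{s_j(S),\theta\})}\to1.$$
2) If $\theta\to\theta_\infty\in(1,\infty]$ and $1<x<\theta_\infty$, then
$$\#\{j:s_j(D)>\psi(x)\}=N^{1-x^2/\theta_\infty^2+o(1)}.$$
3) If $d\to\infty$, the empirical distribution of the singular values of $D$ tends to the quarter-circle law.

Appendix A contains the proof. Informally, Hankel noise creates false events of every strength up to $\theta$, and they leave the bulk just as true events do.

### B. Selection of the Rank

*Corollary 1:* Suppose $\theta\to\theta_\infty\in[0,\infty]$.

1) If $\theta_\infty^2<3$ and $s_j(S)\to x_j\ne\sqrt3$ for $j\le R$, then whp $\hat R=\#\{j:x_j>\sqrt3\}$, as for independent noise.
2) If $\theta_\infty^2>3$, then $\hat R=N^{1-3/\theta_\infty^2+o(1)}$.
3) Fix $\varepsilon>0$, let $\hat\sigma^2=n^{-1}\sum_{j>\sqrt n}s_j(D)^2$, and put
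$$\tilde R=\#\{j:s_j(D)>(1+\varepsilon)\psi(\theta)\hat\sigma\}.$$
For every $\theta_\infty$, whp
$$\#\{j:\psi(s_j(S))\ge(1+2\varepsilon)\psi(\theta)\}\le\tilde R\le\operatorname{rank}S.$$

*Proof:* If $\theta_\infty<\infty$, the threshold in (4) tends to $4/\sqrt3=\psi(\sqrt3)$, and Theorem 1 gives 1) and 2). The variable $\|X\|_F^2/n$ has mean $1$ and variance at most $1/n$. By interlacing, the threshold is therefore bounded whp, which gives 2) for $\theta_\infty=\infty$. Interlacing and $\|X\|^2=O(\log n)$ also give $\hat\sigma\to1$, so 3) follows from Theorem 1. ∎

Like (4), the rule $\tilde R$ does not require the noise level.

### C. The Gain From the Hankel Structure

For a continuous function $\eta$ on $(2,\infty)$, let $L_\eta=\sum_{j\le R}\eta(s_j(D))\hat u_j\hat v_j^*$.

*Theorem 2 (Error after averaging):* Suppose $\theta\to\theta_\infty<\infty$, and put $\theta_+=\max\{1,\theta_\infty\}$. Let $S$ have singular vectors $u_j,v_j$ and singular values tending to finite limits $x_1\ge\dots\ge x_R>0$.

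1) If $x_R>\theta_+$, then
$$\Big\|\mathcal PL_\eta-\mathcal P\sum_{j\le R}\eta(\psi(x_j))(1-x_j^{-2})u_jv_j^*\Big\|_F\to0.$$
In particular, if $S$ is Hankel and $\eta(\psi(x))=x^3/(x^2-1)$, then $\|\mathcal PL_\eta-S\|_F\to0$.

2) Suppose $x_R>\theta_+$, $S$ is Hankel, and the events are *resolved*, meaning $\|\mathcal P^\perp(u_jv_j^*)\|_F\to0$ for each $j$. For fixed $k$ and $0<\lambda<\infty$, the iterates (3) satisfy $\|\mathcal PL_k-S\|_F^2\to\sum_je_k(x_j)^2$, where
$$e_0=x^{-3},\qquad e_{k+1}=(1-\tau)e_k+\frac{\tau^4}{(x-(1-\tau)e_k)^3}.\tag{5}$$
The sequence $e_k$ is positive and strictly decreasing.

3) If $x_1<\theta_+$, then $\|S\hat v_j\|\to0$ for every fixed $j$. If $S$ is also Hankel, then $\|\mathcal PL_0-S\|_F^2\ge\|S\|_F^2-o(1)$.

Appendix B contains the proof. Part 1) needs no separation between events. Since $x^3/(x^2-1)>\psi(x)$, the consistent estimator *enlarges* singular values, whereas the methods of [4], [6] shrink them. Linear events with asymptotically orthogonal steering vectors and distinct $x_j$ are resolved.

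*Theorem 3 (Recovery below the edge):* Suppose $\theta\to0$ and $S$ is Hankel, with arbitrary singular values. Fix $\lambda\in(0,\infty]$. Every global minimizer $(\hat H,\hat L)$ of (2) satisfies
$$\|\hat L-S\|_F^2\le32R/\lambda+o(1).$$

Appendix C contains the proof. For $\theta\to0$ and $x_1<1$, the LR method is thus asymptotically no better than returning zero, while exact HLR approximation is consistent. We do not claim that (3) finds a global minimizer.

## IV. Examples

These examples evaluate the formulas and are not simulations. Our proofs give no useful convergence rate in $d$.

### A. Rank Selection

For fixed $d$ and growing windows, rule (4) returns rank $N^{1-o(1)}$ on pure noise. For fixed side lengths and growing $d$, it returns $0$ whp.

The windows in [1] have $d=2$ and $N=625$. Approximating $K(m)/m$ by the continuum constant $0.8288^2$ of [10] gives $\theta^2\approx3.0$. This is near the critical value, but at $d=2$ the comparison is only indicative.

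### B. Denoising

Take one linear event with $x=2>\theta_+$. With independent noise, truncation has limiting squared error $2+3/x^2=2.75$ [5]. With Hankel noise and averaging, (5) gives $1/64\approx0.0156$. Four HLR steps with $\lambda=10$, the settings of [1], reduce this to $0.0073$.

## V. Conclusion

For square block Hankel matrices in white complex Gaussian noise, the parameter $\theta$ determines the noise edge, the number of outliers, and the validity of the median rule. As $d$ grows with $\theta$ bounded, the Hankel structure permits consistent denoising above the edge. When $\theta\to0$ it does so below the edge as well. We have not treated rectangular matrices, non-Gaussian noise, or finite-size corrections for the values $d\le4$ used in practice.

## Appendix A
## Proof of Theorem 1

Write $\breve Z=\left[\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right]$. For a $\nu\times\nu$ matrix $Z$ linear in $\xi$, define
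$$\sigma^2=\max\{\|\mathbb EZZ^*\|,\|\mathbb EZ^*Z\|\},\quad \sigma_*^2=\sup_{\|u\|=\|u'\|=1}\mathbb E|u^*Zu'|^2,\quad v^2=\sup_{\|M\|_F=1}\mathbb E|\langle M,Z\rangle|^2.$$
These parameters do not increase under compression, and $\sigma_*(\breve Z)=\sigma_*(Z)$. We use three known facts, in which $B$ is deterministic and $C$ is absolute.

- **(G1)** An $\ell$-Lipschitz function $F$ of $\xi$ satisfies $\mathbb P(F>\mathbb EF+r)\le e^{-r^2/\ell^2}$. The function $\|B+Z\|$ is $\sigma_*$-Lipschitz.
- **(G2)** $\mathbb E\|Z\|\le C\sigma\sqrt{\log2\nu}$ [13, (1.2)].
- **(G3)** By [13, Cor. 2.2, Rem. 2.6] and Lehner's formula [13, Lem. 2.4],
$$\mathbb E\|B+Z\|\le\max_\pm\inf_{G\succ0}\lambda_{\max}\big(G^{-1}\pm\breve B+\mathbb E\breve ZG\breve Z\big)+C\sqrt{v\sigma}\,(\log2\nu)^{3/4}.$$

### A. A Weighted Convolution Inequality

*Lemma 1:* Let $m\ge2$ and $K=K(m)$. Take nonnegative unit maximizers $f,g$, and put $h=f*g/\sqrt K$.

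1) We have $\mathcal H(h)g=\sqrt Kf$ and $\mathcal H(h)f=\sqrt Kg$. All entries of $f,g,h$ are at most $K^{-1/2}$. Moreover, $2m/3\le K\le0.88m$ and $\|\mathcal H(h)\|_F^2\le0.91m$.
2) $K(m+1)\le K(m)+4$.
3) There are an absolute constant $\gamma<1$ and positive weights $\varphi_t$ such that, for all unit $f',g'\in\mathbb C^m$ and $0\le a<m$,
$$\sum_t\varphi_t|(f'*g')_t|^2\le\gamma K,\qquad \frac1m\sum_{b=0}^{m-1}\frac1{\varphi_{a+b}}\le\gamma.$$

*Proof:* 1) By duality, $\sqrt K=\max_{\|q\|=1}\|\mathcal H(q)\|$, and $(h,f,g)$ attains this maximum. This gives the two identities, and Cauchy–Schwarz gives the entry bounds.

Constant vectors give $K\ge(2m^2+1)/(3m)\ge\max\{2m/3,3/2\}$. If $j_0$ is an integer nearest to $K/2$, then
$$m-\|\mathcal H(h)\|_F^2=\sum_t|t-m+1|h_t^2\ge\sum_{j=1}^{j_0}\Big(1-\frac{2j-1}K\Big)\ge\frac{K-1/K}4\ge\frac{5K}{36}.$$
Together with $2m/3\le K\le\|\mathcal H(h)\|_F^2$, this proves both upper bounds.

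2) Take maximizers for $K'=K(m+1)\ge2$ and delete their last entries. By 1), the form $f^T\mathcal H(h)g$ decreases by at most $2/\sqrt{K'}$. Hence $K(m)\ge K'-4$.

3) We may assume $f',g'\ge0$. Put $q=f'*g'$, fix $t$, and let $m'=m+|t-m+1|$. The reflection $g''_a=g'_{t-a}$ satisfies $\langle f',g''\rangle=q_t$. By Parseval, $\|f'*g''\|=\|q\|$.

The vectors $f'$ and $g''$ are supported in a common interval of length $m'$. On this interval, let $A=\mathcal H(f'*g''/\|q\|)$. Let $p_\pm$ be orthonormal vectors along $f'\pm g''$. Then
$$\|q\|=f'^TAg''=\tfrac{1+q_t}2\,p_+^TAp_+-\tfrac{1-q_t}2\,p_-^TAp_-.$$
Both quadratic forms have modulus at most $\sqrt{K(m')}$. Since $\|A\|_F^2\le m'$, one of them has modulus at most $\sqrt{m'/2}\le\sqrt{3K(m')}/2$. Therefore
$$\|q\|\le\sqrt{K(m')}\,\big(1-(1-q_t)/15\big).\tag{6}$$

Set $\delta=10^{-4}$, $\epsilon=10^{-6}$, $T_0=\{t:|t-m+1|\le\delta m\}$, and $p=|T_0|/m\in[\delta,1]$. Define
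$$\varphi=1+\epsilon(1.06p-\mathbf 1_{T_0}).$$
If $\|q\|^2<(1-\delta)K$, then $\sum\varphi_tq_t^2\le(1-\delta)(1+1.06\epsilon)K$.

Suppose instead that $\|q\|^2\ge(1-\delta)K$. For $t\in T_0$, part 2) gives $K(m')\le(1+6\delta)K$, so (6) gives $q_t\ge1-60\delta$. Thus $\sum_{T_0}q_t^2\ge0.988pm\ge1.12pK$, and $\sum\varphi_tq_t^2\le(1-0.06\epsilon p)K$.

Finally, $1/\varphi\le2-\varphi+2\epsilon^2$. The average of the right side over $m$ consecutive indices is at most $1-0.06\epsilon p+2\epsilon^2$. Hence $\gamma=1-4\cdot10^{-12}$ works. ∎

Such inequalities multiply over axes. Indeed, slice $u,u'$ along one axis and apply the triangle inequality to $\sum_{a+b=t}u_a*u'_b$. Induction on $d$ then shows, for unit $u,u'\in\mathbb C^n$ and the product $\Phi_t$ of the weights of the $d$ axes, that
$$\|u*u'\|^2\le\kappa n,\qquad\sum_t\Phi_t|(u*u')_t|^2\le\gamma^d\kappa n.\tag{7}$$
In particular, $\sigma_*(X)^2=\kappa$.

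Let $w_t=n^{-1}\#\{(a,b):a+b=t\}\le1$. On one axis, $\min_a\sum_b|a-b|=\lfloor m^2/4\rfloor\ge2m^2/9$. Consequently,
$$n^{-1}\sum_bw_{a+b}\le(7/9)^d\quad\text{for every }a.\tag{8}$$

### B. The Bulk

Let $U_0=1$, $U_1(z)=z$, and $U_{k+1}=zU_k-U_{k-1}$. These polynomials are orthonormal for the semicircle law $\rho$ on $[-2,2]$.

*Lemma 2:* Let $d\to\infty$ and let $p$ be a fixed polynomial. Then $\|\mathbb Ep(\breve X)-(\int p\,d\rho)I\|\to0$. Also, $\operatorname{Var}(y'^*p(\breve X)y)\le C_p\kappa$ for all deterministic unit vectors $y,y'$.

*Proof:* Write $X=\sum\xi_tA_t$, so that $\sum A_t^2=I$. Wick's formula gives $\mathbb E\breve X^k=I_2\otimes\sum_\pi M_\pi$. Here $\pi$ pairs odd positions with even ones, and $M_\pi=\sum A_{t_k}\cdots A_{t_1}$ is summed over indices that are constant on pairs.

Applied to the basis vector indexed by $a_0$, this product describes a walk $a_j=t_j-a_{j-1}$. At the first step of a pair, $a_j$ is uniform in the index box. At the second step of a pair $i<j$, it equals $a_{i-1}+a_i-a_{j-1}$, and the walk is killed if it leaves the box. A surviving walk ends at $a_0$. Thus $M_\pi$ is diagonal, and its entries are survival probabilities.

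Deleting an adjacent pair does not change $M_\pi$, so $M_\pi=I$ for noncrossing $\pi$. A crossing $\pi$ reduces to a nonempty pairing without adjacent pairs. At its first closing step, $a_i$ and $a_{j-1}$ are uniform, and independent of each other and of $a_{i-1}$. By (8), the survival probability is at most $(7/9)^d$. This proves the first claim.

By (7), the gradient of $y'^*\breve X^ky$ is bounded by $C\sqrt\kappa\sum_j\|\breve X^jy'\|\|\breve X^{k-1-j}y\|$. These norms have bounded second moments, and hence bounded fourth moments by hypercontractivity [17]. The Gaussian Poincaré inequality gives the variance bound. ∎

Averaging over basis vectors, the method of moments, and interlacing now prove part 3) of Theorem 1.

### C. A Sharp Local Tail Bound

The main step splits the noise samples into two independent groups. One is typically negligible but carries the large deviations. The other carries the bulk and has much smaller fluctuations.

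*Lemma 3:* Let $Z=V^TXV$, where $V$ is a deterministic $n\times\nu$ isometry and $\log\nu\le C_0d^2$. Then $\mathbb E\|Z\|$ is bounded in terms of $C_0$. For $x\ge1$, $\varepsilon>0$, and $d\ge d_0(x,\varepsilon,C_0)$,
$$\mathbb P(\|Z\|>\psi(x)+\varepsilon)\le3e^{-x^2/\kappa}.$$

*Proof:* Let $T_1=\{t:\Phi_t<1\text{ or }w_t>(8/9)^d\}$. Write $Z=Z_1+Z_2$, where $Z_1$ uses the samples in $T_1$ and $Z_2$ uses the rest.

Before compression, the second-moment matrices of the first part are diagonal, with entries $n^{-1}\#\{b:a+b\in T_1\}$. Markov's inequality, Lemma 1, and (8) give
$$\sigma(Z_1)^2\le\gamma^d+(7/8)^d.$$
We also have $\sigma_*(Z_1)^2\le\kappa$ and $v(Z_1)\le1$. By (7) and the definition of $T_1$,
$$\sigma(Z_2)\le1,\qquad v(Z_2)^2\le(8/9)^d,\qquad\sigma_*(Z_2)^2\le\gamma^d\kappa.$$
By (G2), $\mathbb E\|Z_1\|$ is bounded and tends to $0$ as $d\to\infty$. By (G3) with $G=I$, $\mathbb E\|Z_2\|$ is bounded.

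Put $\delta=\varepsilon/5$ and $k=\lceil4x^2/(\delta^2\kappa)\rceil$. The average of the $k$ largest singular values of $Z_1$, padded with zeros if necessary, is $k^{-1/2}$-Lipschitz and has mean $o(1)$. For large $d$, (G1) therefore gives
$$\|Z_1\|\le x+\delta,\qquad s_k(Z_1)\le\delta$$
outside an event of probability $2e^{-x^2/\kappa}$.

Condition on such a value $Z_1=B$, and take $G=((x+2\delta)I\mp\breve B)^{-1}$ in (G3); compare [14, Thm. 2.7]. Then $G\preceq x^{-1}I+\delta^{-1}Q$ for a projection $Q$ of rank less than $k$. Hence
$$\|\mathbb E\breve Z_2G\breve Z_2\|\le x^{-1}+\delta^{-1}k\gamma^d\kappa=x^{-1}+o(1).$$
It follows that $\mathbb E\|B+Z_2\|\le\psi(x)+4\delta$ for large $d$. By (G1), a further excess of $\delta$ has probability at most $e^{-\delta^2/(\gamma^d\kappa)}\le e^{-x^2/\kappa}$. ∎

### D. Upper Bounds for the Noise

By passing to subsequences, assume $\theta\to\theta_\infty\in[0,\infty]$. As in [10], we reduce to blocks localized in frequency. We do so with an exact windowed Fourier identity.

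Fix $\varepsilon\in(0,1)$. Put $\ell_i=\lceil\varepsilon m_i/d\rceil$ and $m_i'=m_i+\ell_i-1$. By Lemma 1, the enlarged sizes satisfy $n'\le e^\varepsilon n$ and $\kappa'\le e^{6\varepsilon}\kappa$. Pad $\xi$ with $\ell_i-1$ layers of independent samples at both ends of axis $i$, and let $X'$ be the resulting normalized matrix.

On one axis, define
$$\chi_j(a)=\ell^{-1}\exp\big(2\pi\mathrm ij(a-(\ell-1)/2)/\ell\big),\qquad0\le j,a<\ell.$$
Direct summation gives
$$\sum_j\chi_j*\chi_j=\delta_{\ell-1},\qquad\sum_j|\hat\chi_j(\omega)|^2=1,\qquad|\hat\chi_j(\omega)|\le\frac1{2\ell|\omega-j/\ell|},$$
where distances are taken modulo $1$. Take tensor products over the axes, and put $\Gamma_ju=u*\chi_j\in\mathbb C^{n'}$. Then
$$\sum_j\Gamma_j^*\Gamma_j=I,\qquad X=\sqrt{n'/n}\sum_j\Gamma_j^TX'\Gamma_j.$$

For $r\ge1$, let $V_jV_j^*$ project onto the discrete Fourier modes with $|\omega_i-j_i/\ell_i|\le r/\ell_i$ for all $i$. Its rank is at most $(5rd/\varepsilon)^d$. The decay of $\hat\chi_j$ gives
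$$\sum_j\|(I-V_jV_j^*)\Gamma_ju\|^2\le(d/r)\|u\|^2.$$
Inserting these projections changes $\sum_j\Gamma_j^TX'\Gamma_j$ by at most $2\sqrt{d/r}\,\|X'\|$ in norm.

By (G1) and (G2), $\|X'\|\le C\sqrt{\log N}$ whp. Choose $r=\lceil4C^2d/(\varepsilon^2\kappa)\rceil$ and put $Z^{(j)}=V_j^TX'V_j$. Then whp, for all $k$,
$$s_k(X)\le e^{\varepsilon/2}\Big[s_k\Big(\bigoplus_jZ^{(j)}\Big)+\varepsilon\theta\Big].\tag{9}$$
There are at most $N$ blocks. Since $\kappa\ge(2/3)^d$, each has dimension at most $e^{C_0d^2}$ with $C_0=C_0(\varepsilon)$, so Lemma 3 applies.

If $\theta_\infty=\infty$, then (G1) and a union bound give $\max_j\|Z^{(j)}\|\le O(1)+\sqrt{(1+\varepsilon)\kappa'\log N}$ whp. Letting $\varepsilon\to0$ yields $\|X\|\le(1+o(1))\theta$. The upper bound in part 2) is trivial in this case.

If $\theta_\infty<\infty$, then $d\to\infty$. For fixed $x\ge1$, the expected number of blocks with norm above $\psi(x)+\varepsilon$ is eventually at most
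$$3N^{1-e^{-6\varepsilon}x^2/\theta^2}.$$
Taking $x>\max\{1,\theta_\infty\}$ and $\varepsilon$ small proves $\|X\|\le\psi(\theta)+o(1)$.

If $1<\theta_\infty<\infty$, then $\kappa\le0.88^d$ forces $d=O(\log\log N)$, so each block has dimension $N^{o(1)}$. Markov's inequality and (9), used at levels slightly below $\psi(x)$, give the upper bound in part 2) for $X$.

### E. Lower Bounds for the Noise

If $\theta_\infty\le1$, part 3) gives $s_j(X)\ge2-o(1)$. Assume $\theta_\infty>1$. Then $d=O(\log\log N)$, $n=N^{1-o(1)}$, and $\kappa=N^{-o(1)}$.

Let $f,g,h$ be tensor products of the vectors in Lemma 1. For $\omega\in\prod_i(m_i^{-1}\mathbb Z/\mathbb Z)$, a subscript $\omega$ denotes modulation by $e^{2\pi\mathrm i\omega\cdot t}$. The variables $\zeta_\omega=\xi^Th_\omega$ are standard complex Gaussians, and $f_\omega^TXg_\omega=\sqrt\kappa\,\zeta_\omega$.

Parseval's identity and $h_t^2\le1/(\kappa n)$ give
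$$\sum_{\omega'}|\mathbb E\zeta_\omega\bar\zeta_{\omega'}|^2\le2^d/\kappa\le3^d.$$
A greedy choice therefore yields a set $\Omega$ of size $N^{1-o(1)}$ whose pairwise correlations are at most $(\log N)^{-2}$. For $1\le x\le(1-\varepsilon)\theta$, define
$$\Omega_x=\{\omega\in\Omega:x^2/\kappa\le|\zeta_\omega|^2\le x^2/\kappa+1\}.$$
In this range, the joint density of any two of the variables is $1+o(1)$ times the product density. Chebyshev's inequality gives
$$|\Omega_x|=(1+o(1))\mathbb E|\Omega_x|=N^{1-x^2/\theta^2+o(1)}.\tag{10}$$

Set $y_\omega=2^{-1/2}\big((\zeta_\omega/|\zeta_\omega|)\bar f_\omega,\ g_\omega\big)$. Then $y_\omega^*\breve Xy_\omega=\sqrt\kappa|\zeta_\omega|$. Parseval's identity and the entry bounds give $\sum_\omega y_\omega y_\omega^*\preceq\kappa^{-1}I$. If $Q_z$ is the spectral projection of $\breve X$ onto $(z,\infty)$, with $z>0$, it follows that
$$\#\{j:s_j(X)>z\}\ge\kappa\sum_{\omega\in\Omega_x}\|Q_zy_\omega\|^2.\tag{11}$$

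*Case $\theta_\infty=\infty$:* For $\omega\in\Omega_x$ and $x>1$, we have $\|Q_{x-1}y_\omega\|^2\ge1/\|X\|$. Apply (10) and (11) first with $x$ a large constant and then with $x=(1-\varepsilon)\theta$. This gives the required count, and $s_j(X)\ge(1-o(1))\theta$ for fixed $j$.

*Case $\theta_\infty<\infty$:* Fix $1<x_0<x<\theta_\infty$, and condition on a value of $\zeta_\omega$ for which $\omega\in\Omega_x$. The conditional law of $\xi$ is that of $\tilde\xi+(\zeta_\omega-\tilde\xi^Th_\omega)\bar h_\omega$, where $\tilde\xi$ is unconditioned noise. Thus, up to $o(1)$ in norm,
$$X=Y+B,\qquad B=\zeta_\omega n^{-1/2}\mathcal H(\bar h_\omega),$$
where $Y$ has the unconditioned law of $X$.

Write $y=y_\omega$. By Lemma 1,
$$\breve By=\|B\|y,\qquad\|B\|=x+o(1),\qquad\|B\|_F^2\le0.91^d|\zeta_\omega|^2=o(1/\kappa).$$
Apply Lemma 2 in an eigenbasis of $\breve B$. For $k\ge1$ it gives
$$\mathbb E\|\breve BU_k(\breve Y)y\|^2\le\|B\|^2\|\mathbb EU_k(\breve Y)\|^2+C_k\kappa\|B\|_F^2\to0.$$

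Put $p=\sum_{k=0}^{k_0}x^{-k}U_k(\breve Y)y$. Then $\breve Bp=xy+o(1)$, and the recurrence for $U_k$ yields
$$(\breve X-\psi(x))p=x^{-k_0}U_{k_0+1}(\breve Y)y-x^{-k_0-1}U_{k_0}(\breve Y)y+o(1).$$
By Lemma 2, this vector has norm at most $2x^{-k_0}+o(1)$. Also $y^*p\to1$ and $\|p\|^2\le(1-x^{-2})^{-1}+o(1)$. For a large fixed $k_0$, we obtain whp $\|(I-Q_{\psi(x_0)})p\|\le1/4$, and hence
$$\|Q_{\psi(x_0)}y\|^2\ge(1-x^{-2})/4.$$

The conditional failure probability is $o(1)$, uniformly in $\omega$ and $\zeta_\omega$. By Markov's inequality, whp the bound holds for at least half of $\Omega_x$. Use (10) and (11), and let $x\downarrow x_0$. This gives the required count, and so $s_j(X)\ge\psi(\theta)-o(1)$ for fixed $j$.

The theorem is now proved for $S=0$. Adding $S$ changes each count by at most $R$, so part 2) holds in general.

### F. Adding the Signal

We use the resolvent method of [7]. Write $\breve S=W\Lambda W^*$, where $W$ has the orthonormal columns $(u_i,\pm v_i)/\sqrt2$ and $\Lambda=\operatorname{diag}(\pm s_i(S))$, $i\le R$.

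Let $x\ge(1+\varepsilon)\max\{1,\theta\}$. Then $G=(\psi(x)-\breve X)^{-1}$ is positive definite whp. We claim that
$$xW^*GW\to I.\tag{12}$$
We may assume that $x$ has a limit in $(1,\infty]$. If $x\to\infty$, the claim follows from $\psi(x)G-I=G\breve X$, $\|G\|=O(1/x)$, and $\mathbb E\|\breve XW\|_F^2=2R$. Otherwise $d\to\infty$, and
$$xG=\sum_{k\ge0}x^{-k}U_k(\breve X).\tag{13}$$
This series converges geometrically in norm whp, because $|U_k(z)|\le(k+1)x'^k$ for $x'\ge1$ and $|z|\le\psi(x')$. Lemma 2 then gives (12).

Put $M=W^*GW$. By Sylvester's law of inertia, the number of singular values of $D$ above $\psi(x)$ equals the number of eigenvalues of $M^{1/2}\Lambda M^{1/2}$ above $1$. By (12) and the min–max principle, these eigenvalues are $\pm(1+o(1))s_i(S)/x$.

Taking $x=(1+\varepsilon)\max\{1,\theta,s_j(S)\}$ gives the upper bound in part 1). For the lower bound, take $x=s_j(S)/(1+\varepsilon)$ if $s_j(S)\ge(1+\varepsilon)^2\max\{1,\theta\}$, and use $s_j(D)\ge s_{j+R}(X)$ otherwise. Letting $\varepsilon\to0$ finishes the proof. ∎

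## Appendix B
## Proof of Theorem 2

### A. What Hankel Averaging Removes

For $J\subseteq\{1,\dots,d\}$, let $F_J$ exchange the row and column indices of a matrix on the axes in $J$. These maps form a group of unitary involutions, and they fix every Hankel matrix. Their average is therefore an orthogonal projection that dominates $\mathcal P$. This average is the product test studied by Harrow and Montanaro [16].

For $y\in\mathbb C^n$, let $y_J$ be its reshaping into a matrix whose rows are indexed by the axes in $J$. Expanding indices gives
$$\langle yz^T,F_J(y'z'^T)\rangle=\operatorname{tr}(y'_Jy_J^*z'_Jz_J^*).\tag{14}$$
Define the seminorm $|y|_{\mathcal P}=\sup_{\|z\|=1}\|\mathcal P(yz^T)\|_F\le\|y\|$. It is unchanged by conjugating $y$ or by transposing $yz^T$. By (14),
$$|y|_{\mathcal P}^4\le2^{-d}\sum_J\operatorname{tr}\big[(y_Jy_J^*)^2\big].\tag{15}$$
For a vector in $\mathbb C^{2n}$, we add the seminorms of its two halves.

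*Lemma 4:* If $d\to\infty$, $k\ge1$ is fixed, and $y$ is a deterministic unit vector, then $|U_k(\breve X)y|_{\mathcal P}\to0$.

*Proof:* Let $p\in\mathbb C^n$ be a deterministic unit vector, and put $Y=(Xp)_J$. Wick's formula gives
$$\mathbb E\operatorname{tr}[(YY^*)^2]=\operatorname{tr}[(\mathbb EYY^*)^2]+\operatorname{tr}[(\mathbb EY^*Y)^2].$$
Both $\mathbb EYY^*$ and $\mathbb EY^*Y$ have trace $1$. For a unit vector $u$ on the axes in $J$, (7) gives
$$\mathbb E\|u^*Y\|^2=\Big(\prod_{i\in J}m_i\Big)^{-1}\sum_b\|\bar u*(p_J)_{\cdot b}\|^2\le0.88^{|J|}.$$
The same argument applies to the complement of $J$. By (15),
$$\mathbb E|Xp|_{\mathcal P}^4\le2(0.94)^d.\tag{16}$$
This also holds for $X^*=\bar X$.

Now write $X=k^{-1/2}(X_1+\dots+X_k)$ with independent copies $X_i$, and set
$$q=k^{k/2}\,\mathbb E[\breve X_1\cdots\breve X_ky\mid X].$$
This is the Wick product, that is, the orthogonal projection of $\breve X^ky$ onto the $k$th Gaussian chaos [17, Chs. 3–4]. Since $U_k$ is monic, $q$ is also the projection of $U_k(\breve X)y$ onto that chaos.

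Moreover, $\mathbb E\|q\|^2$ is the sum of $y^*(I_2\otimes M_\pi)y$ over the pairings that join the first $k$ positions to the last $k$. Every term is nonnegative, and the nested pairing contributes $1$. Since $\mathbb E\|U_k(\breve X)y\|^2\to1$, we obtain $\mathbb E\|U_k(\breve X)y-q\|^2\to0$.

Finally, $\mathbb E\|\breve X_2\cdots\breve X_ky\|^2=1$. Jensen's inequality and (16), applied to $X_1$ given the other copies, show that $\mathbb E|q|_{\mathcal P}\to0$. ∎

### B. Proof of Part 1)

Put $\hat y_j=(\hat u_j,\hat v_j)/\sqrt2$ and $\alpha_j=W^*\hat y_j$. The eigenvector equation is
$$\hat y_j=(s_j(D)-\breve X)^{-1}W\Lambda\alpha_j.$$
By Theorem 1, replacing $s_j(D)$ by $\psi(x_j)$ changes the right side by $o(1)$. Then (12) gives $\Lambda\alpha_j=x_j\alpha_j+o(1)$, and (13) gives
$$\hat y_j=\sum_{k\ge0}x_j^{-k}U_k(\breve X)W\alpha_j+o(1).\tag{17}$$
Taking inner products and using Lemma 2 yields $\alpha_j^*\alpha_l=\delta_{jl}(1-x_j^{-2})+o(1)$. After normalization, the $\alpha_j$ thus approximate orthonormal bases of the positive eigenspaces of $\lim\Lambda$.

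The matrix $L_\eta$ is the upper right block of $2\sum_j\eta(s_j(D))\hat y_j\hat y_j^*$. Substitute (17). The terms with $k=0$ in both factors give
$$\sum_j\eta(\psi(x_j))(1-x_j^{-2})u_jv_j^*+o(1).$$
By Lemma 4, applied to the columns of $W$, every other term tends to zero under $\mathcal P$. Geometric convergence controls the tails of the series. This proves part 1).

### C. Proof of Part 2)

We show by induction that
$$\mathcal PL_k=\sum_j(x_j-e_k(x_j))u_jv_j^*+o(1)$$
in Frobenius norm. Since $\psi(x)(1-x^{-2})=x-x^{-3}$ and the events are resolved, part 1) gives the case $k=0$.

If $0<e_k\le x^{-3}$, then $z=x-(1-\tau)e_k>\tau x$. Thus (5) gives $0<e_{k+1}<x^{-3}$. The right side of (5) is strictly increasing in $e_k$, so the whole sequence is strictly decreasing.

The induction hypothesis gives
$$H_{k+1}=\tau\Big(X+\sum_j(z_j/\tau)u_jv_j^*\Big)+o(1),\qquad z_j/\tau>x_j>\theta_+.$$
By Theorem 1, this matrix has bounded norm and a nonvanishing gap after its $R$th singular value. The $o(1)$ term therefore changes its truncation by $o(1)$. Part 1) shows that $\mathcal PL_{k+1}$ has coefficients $z_j-\tau^4/z_j^3$, which is (5).

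### D. Proof of Part 3)

Fix $x>\theta_+$. Whp $\psi(x)>\|D\|$, and by (12),
$$W^*(\psi(x)-\breve D)^{-1}W=(M^{-1}-\Lambda)^{-1}=(x-\Lambda)^{-1}+o(1).$$
The resolvent dominates $\hat y_j\hat y_j^*/(\psi(x)-s_j(D))$. Hence
$$\|W^*\hat y_j\|^2\le\frac{\psi(x)-\psi(\theta_+)}{x-x_1}+o(1).$$
Letting $x\downarrow\theta_+$ gives $\|S\hat v_j\|\to0$. For Hankel $S$, it follows that $\langle S,\mathcal PL_0\rangle=\langle S,L_0\rangle\to0$, which gives the error bound. ∎

## Appendix C
## Proof of Theorem 3

Minimizing (2) over $H$ leaves a positive multiple of $\|D-L\|_F^2+\lambda\|\mathcal P^\perp L\|_F^2$. Comparing $\hat L$ with $S$ gives, for $\Delta=\hat L-S$,
$$\|\Delta\|_F^2+\lambda\|\mathcal P^\perp\Delta\|_F^2\le2|\langle X,\Delta\rangle|.$$
For $\lambda=\infty$, the second term is absent and $\mathcal P^\perp\Delta=0$.

Put $r=2R$. It suffices to prove, uniformly over all $\Delta$ of rank at most $r$, that
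$$|\langle X,\Delta\rangle|\le4\sqrt r\,\|\mathcal P^\perp\Delta\|_F+o(1)\|\Delta\|_F.\tag{18}$$
Indeed, $8\sqrt r\,b-\lambda b^2\le32R/\lambda$ for every $b$, so (18) gives $\|\Delta\|_F^2\le32R/\lambda+o(1)\|\Delta\|_F$.

### A. Noise on Product Vectors

Let $J$ consist of the first $\lfloor d/2\rfloor$ axes. Let $\kappa_1,\kappa_2$ be the constants of $J$ and its complement, and let $X^{(1)},X^{(2)}$ be noise matrices on those axes. Define, over unit vectors,
$$\beta=\sup|(p_1\otimes p_2)^TX(p'_1\otimes p'_2)|.$$
Each value has the form $|q_1^T\Xi q_2|$. Here $\Xi$ is the noise array reshaped into a matrix with independent entries, and $q_i$ is a normalized convolution with $\|q_i\|\le\sqrt{\kappa_i}$.

Chevet's inequality [18, Sec. 8.7] bounds such an expected supremum, up to an absolute constant, by the radius of each index set times the Gaussian width of the other, summed over both orders. Therefore
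$$\mathbb E\beta\le C\big(\sqrt{\kappa_1}\,\mathbb E\|X^{(2)}\|+\sqrt{\kappa_2}\,\mathbb E\|X^{(1)}\|\big).$$
Theorem 1 and (G1) give $\mathbb E\|X^{(i)}\|\le C(1+\sqrt{\kappa_i\log N})$. Since $\theta\to0$ forces $d\to\infty$,
$$\mathbb E\beta\le C(\sqrt{\kappa_1}+\sqrt{\kappa_2}+\theta)\to0.$$

### B. Proof of (18)

Normalize $\|\Delta\|_F=1$, write its SVD as $\sum_{j\le r}c_jy_jz_j^T$, and fix $\delta\in(0,1)$. Consider the $2r$ matrices $(y_j)_J$ and $(z_j)_J$. Let $\Pi_1$ project onto the span of their left singular vectors with singular value above $\delta$. Define $\Pi_2$ in the same way from their transposes, and put $\Pi=\Pi_1\otimes\Pi_2$.

Each $\Pi_i$ has rank at most $2r/\delta^2$. Expansion in a product basis gives
$$|\langle X,\Pi\Delta\Pi^T\rangle|\le(2r/\delta^2)^2\beta=o(1).$$

The remainder is
$$\Delta_1=\Delta-\Pi\Delta\Pi^T=\sum_jc_j\big[(I-\Pi)y_j\,z_j^T+\Pi y_j\,((I-\Pi)z_j)^T\big].$$
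The projection $\Pi$ fixes the part of each $y_j$ and $z_j$ that belongs to singular values above $\delta$. Hence the reshapings of $(I-\Pi)y_j$ and $(I-\Pi)z_j$ have operator norm at most $2\delta$. By (14),
$$|\langle\Delta_1,F_J\Delta\rangle|+|\langle\Delta_1,F_J\Delta_1\rangle|\le C_r\delta.$$

Now $\|\Delta_1\|_F^2=\langle\Delta_1,\Delta\rangle$, and $\Delta_1-F_J\Delta_1$ is orthogonal to all Hankel matrices. Thus
$$\|\Delta_1\|_F^2\le|\langle\Delta_1-F_J\Delta_1,\mathcal P^\perp\Delta\rangle|+C_r\delta\le\sqrt{2\|\Delta_1\|_F^2+2C_r\delta}\;\|\mathcal P^\perp\Delta\|_F+C_r\delta.$$
It follows that $\|\Delta_1\|_F\le\sqrt2\,\|\mathcal P^\perp\Delta\|_F+\sqrt{2C_r\delta}$.

Finally, $\Delta_1$ has rank at most $2r$, so $|\langle X,\Delta_1\rangle|\le\sqrt{2r}\,\|X\|\|\Delta_1\|_F$. Theorem 1 gives $\|X\|\to2$. Letting $N\to\infty$ and then $\delta\to0$ proves (18). ∎
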